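# A Short Proof of the Tempering Curve of Two-Part-Code MDL in Supervised Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Srebro (2025) determined the worst-case limiting error of two-part-code Minimum Description Length (MDL) classification for every regularization parameter $0<\lambda<\infty$. We give a short, self-contained proof of their theorem, including the finite-sample guarantee and the matching lower bound. Both directions come from one estimate on individual binomial probabilities, which for $\lambda>1$ is an exact identity. The proof has explicit constants and removes a $\log^{3/2}m$ factor from the rate. We also show that the original finite-sample bound for $\lambda\le1$ needs a correction when the noise level approaches $1/2$, and we supply one. The limiting error is unaffected.

## 1 Introduction

Given a prior $\pi$ over binary predictors and a sample $S$ of $m$ labeled examples, the rule studied here is

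$$
\mathrm{MDL}_\lambda(S)=\underset{h:\ L_S(h)\le 1/2}{\arg\min}\ J_\lambda(h,S),
\qquad
J_\lambda(h,S)=\lambda\log\frac1{\pi(h)}+\log\binom{m}{mL_S(h)},
\tag{1}
$$

where $L_S$ is the training error. At $\lambda=1$, the objective is the length of a code that names a predictor and then locates its mistakes. Grünwald and Langford (2007) showed that this rule can be inconsistent in the agnostic setting. Zhu and Srebro (2025) measured the inconsistency exactly: against a competitor of error $L^*$, the worst-case limiting error is an explicit *tempering function* $\ell_\lambda(L^*)$.

Their upper bound combines a KL concentration bound with Stirling's approximation and McDiarmid's inequality, minimizes over the unknown training error, and inverts the resulting function. Making the inversion uniform in $\lambda$ takes a compactness argument and a numerical case analysis. Their lower bound uses a two-sided concentration theorem for the minimum of exponentially many binomials (Zhu, Ohannessian and Srebro, 2025). The later extension to PAC-Bayes rules (Zhu, Ohannessian and Srebro, 2026) follows, by its authors' account, a closely parallel route.

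How much of this is needed? And why do the two bounds meet? Suppose a predictor makes exactly $k$ mistakes with probability $b$. About $1/b$ independent tries will produce such a predictor, and naming the successful try adds about $\lambda\log(1/b)$ to the objective. The relevant quantity is therefore

$$
\log\binom mk+\lambda\log\frac1b .
$$

We work with it directly, without approximating either term.

- For $\lambda>1$, it equals $m$ times a Rényi entropy, plus a multiple of the negative logarithm of *another* binomial probability (Lemma 4.2). For $\lambda\le1$, it suffices to compare with $k=0$.
- The upper bound (Theorem 3.1) uses that this other probability is at most $1$. The inversion takes one derivative and Bernoulli's inequality.
- The lower bound (Theorem 3.2) uses that this probability is at least $1/(m+1)$ for some $k$. We then wait for the first predictor with that many mistakes.

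## 2 Formal Setup

The sample $S\sim D^m$ is drawn from a distribution $D$ on $\mathcal X\times\{0,1\}$. A predictor $h:\mathcal X\to\{0,1\}$ has population error $L(h)=\Pr_D[h(x)\ne y]$ and makes $K_h=mL_S(h)$ mistakes on $S$. A prior is a nonnegative function on predictors with $\sum_h\pi(h)\le1$, and $|h|_\pi=-\log\pi(h)$.

Call $h$ *feasible* if $\pi(h)>0$ and $K_h\le m/2$. If some predictor is feasible, the minimum in (1) is attained, because only finitely many predictors have $|h|_\pi$ below any given bound. Ties may be broken arbitrarily. If no predictor is feasible, the output may be arbitrary.

**Notation.** Logarithms are natural; the base affects neither the rule nor $\ell_\lambda$. We write $H$ and $\mathrm{KL}$ for binary entropy and divergence, $t_+=\max(t,0)$, and

$$
b_q(k)=\binom mk q^k(1-q)^{m-k},\qquad\text{so that}\qquad \Pr[K_h=k]=b_{L(h)}(k).
$$

The competitor is $h^*$, its error is $L^*=L(h^*)<1/2$, and $\gamma=1-2L^*$. Since $\log2-H(L^*)=\mathrm{KL}(L^*\Vert\frac12)$, Pinsker's inequality and $\log t\le t-1$ give

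$$
\gamma^2/2\ \le\ \log 2-H(L^*)\ \le\ \gamma^2. \tag{2}
$$

## 3 Main Results

For $\lambda>1$ and $0\le q\le1/2$, put

$$
\alpha=\frac{\lambda}{\lambda-1},\qquad Z(q)=q^\alpha+(1-q)^\alpha,\qquad p=\frac{q^\alpha}{Z(q)},\qquad U_\lambda(q)=\lambda\,\mathrm{KL}(p\Vert q)+H(p). \tag{3}
$$

The tempering function of Zhu and Srebro is

$$
\ell_\lambda(L^*)=\begin{cases}1-e^{-H(L^*)/\lambda},&0<\lambda\le1,\\[2pt] U_\lambda^{-1}(H(L^*)),&\lambda>1.\end{cases}
$$

**Theorem 3.1 (Agnostic Upper Bound).** Let $D$, $\pi$ and $m\ge1$ be arbitrary, and let $h^*$ have $\pi(h^*)>0$ and error $L^*<1/2$. Set

$$
a=\lambda|h^*|_\pi+(2\lambda+1)\log(m+1),\qquad
\varepsilon=\frac am+\frac\gamma{\sqrt m},\qquad
\rho=\min\{1,\ e^{a/2-m\gamma^2/8}\}.
$$

(i) If $0<\lambda\le1$, then

$$
\mathbb E\,L(\mathrm{MDL}_\lambda(S))\le \ell_\lambda(L^*)+\frac\varepsilon\lambda+\frac1m+\rho.
$$

(ii) If $\lambda>1$, then

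$$
\mathbb E\,L(\mathrm{MDL}_\lambda(S))\le \ell_\lambda(L^*)+\frac{4\varepsilon}{\gamma^2}+\frac1m.
$$

**Theorem 3.2 (Agnostic Lower Bound).** Let $0<\lambda<\infty$, $0<L^*<1/2$ and $0<L'<\ell_\lambda(L^*)$. There are $\pi$, $D$ and $h^*$, independent of $m$, with $\pi(h^*)=1/2$ and $L(h^*)=L^*$, for which $\mathbb E\,L(\mathrm{MDL}_\lambda(S))\to L'$ as $m\to\infty$.

**Corollary 3.3.** Let $0<\lambda<\infty$ and $0<L^*<1/2$. With suprema over all $(\pi,D,h^*)$ satisfying $L(h^*)=L^*$ and $\pi(h^*)\ge0.1$,

$$
\sup\ \limsup_{m\to\infty}\ \mathbb E\,L(\mathrm{MDL}_\lambda(S))
=\lim_{m\to\infty}\ \sup\ \mathbb E\,L(\mathrm{MDL}_\lambda(S))
=\ell_\lambda(L^*).
$$

*Proof.* On this class, $\varepsilon$ and $\rho$ tend to zero uniformly. Theorem 3.2 gives members of the class whose limiting errors are arbitrarily close to $\ell_\lambda(L^*)$. ∎

**Relationship with the statements of Zhu and Srebro.** Theorem 3.2 contains their lower bound, and Corollary 3.3 is their main characterization. For $m\ge2$, Theorem 3.1(ii) bounds the excess over $\ell_\lambda(L^*)$ by

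$$
O\!\left(\frac1{\gamma^2}\left(\lambda\,\frac{|h^*|_\pi+\log m}{m}+\frac{\gamma}{\sqrt m}\right)\right)
$$

with an absolute constant. This implies their bound for $\lambda>1$, which has $\sqrt{\log^3(m)/m}$ in place of $\gamma/\sqrt m$.

For $\lambda\le1$, they state an excess of

$$
O\!\left(\frac{|h^*|_\pi}{m}+\frac1\lambda\sqrt{\frac{\log^3m}{m}}\right), \tag{4}
$$

again with an absolute constant. Ours is $O\big(|h^*|_\pi/m+1/(\lambda\sqrt m)\big)+\rho$. There are two cases.

- If $m\gamma^2\ge8a$, then $\rho\le e^{-a/2}\le1/\sqrt m$. We obtain (4) with an absolute constant and without the logarithms.
- Otherwise $\rho\le1<8a/(m\gamma^2)$, and we obtain (4) with a constant $O(\gamma^{-2})$.

In particular, (4) holds for every $m\ge2$ when $L^*$ is bounded away from $1/2$. Some qualification of this kind is unavoidable: Section 7 shows that (4) is false with a constant uniform over all $L^*<1/2$. It also shows that the hypothesis $L^*<1/2$, left implicit in their upper bound, cannot be dropped.

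## 4 The Tempering Function and the Cost of $k$ Mistakes

For $\lambda>1$, substituting $\lambda=(\lambda-1)\alpha$ in (3) gives

$$
U_\lambda(q)=(\lambda-1)\left[p\log\frac{p}{q^\alpha}+(1-p)\log\frac{1-p}{(1-q)^\alpha}\right]=-(\lambda-1)\log Z(q).
$$

This is the Rényi entropy of order $\alpha$. To treat all $\lambda$ together, define a threshold $\bar q\ge1/2$ and a function $Q$ on $[0,\bar q]$ by

$$
\begin{aligned}
\bar q&=1-2^{-1/\lambda}, & Q(q)&=-\lambda\log(1-q) &&\text{if }\lambda\le1,\\
\bar q&=1/2, & Q(q)&=-(\lambda-1)\log Z(q) &&\text{if }\lambda>1.
\end{aligned}
$$

In both cases $Q(0)=0$ and $Q(\bar q)=\log2$. We set $Q(q)=\log 2$ for $q>\bar q$. The number $\ell=\ell_\lambda(L^*)$ is the solution of $Q(\ell)=H(L^*)$.

**Lemma 4.1 (Inversion).** The function $Q$ is strictly increasing on $[0,\bar q]$, and

$$
q-\ell\ \le\ \big(Q(q)-H(L^*)\big)_+\cdot
\begin{cases}1/\lambda,&\text{if }\lambda\le1\text{ and }0\le q\le\bar q,\\ 4/\gamma^2,&\text{if }\lambda>1\text{ and }0\le q\le1.\end{cases}
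$$

*Proof.* For $\lambda\le1$, both claims follow from $Q'\ge\lambda$ on $[0,\bar q)$.

Let $\lambda>1$, $0\le x<1/2$ and $r=x/(1-x)$. Since $Z(x)\le(1-x)^{\alpha-1}$, we have $Q(x)\ge-\log(1-x)$, and also

$$
Q'(x)=\lambda\,\frac{(1-x)^{\alpha-1}-x^{\alpha-1}}{Z(x)}\ \ge\ \lambda(1-r^{\alpha-1})\ \ge\ 1-r^{\alpha}\ \ge\ 1-r\ \ge\ 1-2x>0.
$$

The second inequality is Bernoulli's, $1-t^\lambda\le\lambda(1-t)$, at $t=r^{\alpha-1}$.

The bound on $Q(x)$ at $x=\ell$, together with (2), gives $1-\ell\ge e^{-H(L^*)}\ge\frac12+\frac{\gamma^2}4$. So for $\ell\le q\le1/2$, integrating the bound on $Q'$ yields

$$
Q(q)-Q(\ell)\ge(q-\ell)(1-q-\ell)\ge(q-\ell)\,\gamma^2/4.
$$

For $q>1/2$, (2) gives $Q(q)-H(L^*)\ge\gamma^2/2$, which suffices. For $q<\ell$ there is nothing to prove. ∎

We now turn to the quantity from the introduction, the *cost* of $k$ mistakes at population error $q$:

$$
c_q(k)=\log\binom mk-\lambda\log b_q(k)\ \in[0,\infty].
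$$

The next lemma says that its minimum is essentially $mQ(q)$. Part (a) gives the upper bound and part (b) gives the lower bound.

**Lemma 4.2 (Cost).**

(a) For every $q\in[0,1]$ and every integer $0\le k\le m/2$, we have $c_q(k)\ge mQ(q)-\log(m+1)$.

(b) For every $q\in(0,\bar q]$, some integer $0\le k\le m/2$ has $c_q(k)\le mQ(q)+\lambda\log(m+1)$.

*Proof.* Part (a) is trivial at $q=0$. On $[\bar q,1]$, the function $Q$ is constant and $b_q(k)$ is nonincreasing in $q$, because $k/m\le\bar q$. So we may assume $0<q\le\bar q$.

*Case $\lambda>1$.* With $p$ as in (3),

$$
c_q(k)=-(\lambda-1)\log\left[\binom mk q^{\alpha k}(1-q)^{\alpha(m-k)}\right]
=mQ(q)-(\lambda-1)\log b_p(k). \tag{5}
$$

Part (a) follows from $b_p(k)\le1$. For (b), take $k$ maximizing $b_p(k)$, so that $b_p(k)\ge1/(m+1)$. Since $p\le1/2$, we have $b_p(j)\ge b_p(m-j)$ for $j\le m/2$, so the maximizer can be taken at most $m/2$.

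*Case $\lambda\le1$.* Here

$$
c_q(k)=mQ(q)+(1-\lambda)\log\binom mk-\lambda k\log\frac q{1-q},
$$

and $k=0$ proves (b). For (a), note that

$$
\binom mk\ge\binom{2k}k\ge\frac{4^k}{m+1}
\qquad\text{and}\qquad
\frac q{1-q}\le\frac1{4(1-q)^2}\le4^{(1-\lambda)/\lambda},
$$

where the last step uses $q\le\bar q$. On substituting, the terms $\pm(1-\lambda)k\log4$ cancel, leaving $c_q(k)\ge mQ(q)-(1-\lambda)\log(m+1)$. ∎

**Comparison with Shayevitz (2010).** The link with Rényi entropy is known in information theory. Theorem 1 of Shayevitz states, in the binary case, that $\min_p\{\frac\alpha{\alpha-1}\mathrm{KL}(p\Vert q)+H(p)\}$ is the Rényi entropy of order $\alpha>1$. His proof uses the method of types, and (5) is an exact finite-$m$ form of that calculation. Our observation is that (5) applies to the MDL objective as it stands.

## 5 Generalization Guarantee and Proof of the Upper Bound

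Consider the event

$$
G=\left\{\,b_{L(h)}(K_h)\ge\frac{\pi(h)}{(m+1)^2}\ \text{ for all $h$ with }\pi(h)>0\right\}.
$$

A fixed $h$ violates this condition only if $K_h$ takes one of at most $m+1$ values, each of probability less than $\pi(h)/(m+1)^2$. Summing over $h$ gives $\Pr[G^c]\le1/(m+1)$.

The competitor enters through the negative log-likelihood of its sequence of mistakes:

$$
W=-K_{h^*}\log L^*-(m-K_{h^*})\log(1-L^*)=\log\binom m{K_{h^*}}-\log b_{L^*}(K_{h^*}). \tag{6}
$$

If $L^*=0$, then $W=0$ almost surely. In general, $W$ is a sum of $m$ i.i.d. terms, with

$$
\mathbb EW=mH(L^*),\qquad \operatorname{Var}W=mL^*(1-L^*)\log^2\frac{1-L^*}{L^*}\le m\gamma^2. \tag{7}
$$

The last step uses $\log t\le\sqrt t-1/\sqrt t$ for $t\ge1$.

**Lemma 5.1.** Let $\hat h=\mathrm{MDL}_\lambda(S)$. Almost surely on $G$, we have $mQ(L(\hat h))\le W+a$.

*Proof.* If $K_{h^*}>m/2$, then $W\ge-\frac m2\log\big(L^*(1-L^*)\big)\ge m\log2$, and the claim holds because $Q\le\log2$.

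Otherwise $h^*$ is feasible. Hence so is $\hat h$, and by (6),

$$
J_\lambda(\hat h,S)\le J_\lambda(h^*,S)\le\lambda|h^*|_\pi+W. \tag{8}
$$

Lemma 4.2(a) and the definition of $G$ give

$$
mQ(L(\hat h))-\log(m+1)\ \le\ c_{L(\hat h)}(K_{\hat h})\ \le\ J_\lambda(\hat h,S)+2\lambda\log(m+1).
$$

Combining this with (8) proves the claim. ∎

**Proof of Theorem 3.1.** Let $\Delta=\big(\frac{W+a}m-H(L^*)\big)_+$. By (7), $\mathbb E\Delta\le\varepsilon$. By Lemma 5.1, $Q(L(\hat h))-H(L^*)\le\Delta$ on $G$.

*Part (i), $\lambda\le1$.* If $G$ holds and $W+a<m\log2$, then $L(\hat h)<\bar q$ by Lemma 5.1, so Lemma 4.1 gives $L(\hat h)\le\ell+\Delta/\lambda$. Moreover,

$$
\mathbb Ee^{W/2}=\big(\sqrt{L^*}+\sqrt{1-L^*}\big)^m=\big(1+\sqrt{1-\gamma^2}\big)^{m/2}\le2^{m/2}e^{-m\gamma^2/8},
$$

so Markov's inequality gives $\Pr[W+a\ge m\log2]\le\rho$. Taking expectations, with $L(\hat h)\le1$ on the two exceptional events, proves (i).

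*Part (ii), $\lambda>1$.* On $G$, Lemma 4.1 gives $L(\hat h)\le\ell+4\Delta/\gamma^2$. Taking expectations, with $L(\hat h)\le1$ on $G^c$, proves (ii). ∎

## 6 Lower Bound Construction and Proof

We use the instance of Zhu and Srebro, up to an inessential change in the prior. The idea of placing one good predictor among infinitely many bad ones goes back to Grünwald and Langford.

Fix $L'\in(0,1)$. Let $y$ be a uniform bit, and let $x=(x[0],x[1],\dots)$ consist of independently corrupted copies of $y$. Bit $0$ is flipped with probability $L^*$, and every other bit with probability $L'$. Put $h_i(x)=x[i]$ and $h^*=h_0$. The prior is

$$
\pi(h_0)=\frac12,\qquad \pi(h_i)=\frac{\kappa}{i\log^2(i+1)}\quad(i\ge1),
$$

with $\kappa$ chosen to make the total mass $1$. The counts $K_{h_1},K_{h_2},\dots$ are then i.i.d. with law $b_{L'}$.

**Proof of Theorem 3.2.** Implied constants may depend on $\lambda$ and $L'$.

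*The bad predictors.* Fix any integer $0\le k\le m/2$, and let $I$ be the first $i\ge1$ with $K_{h_i}=k$. This index is geometric with mean $1/b_{L'}(k)$. By Markov's inequality, $I\le m/b_{L'}(k)$ with probability at least $1-1/m$. Since $b_{L'}(k)\ge\min(L',1-L')^m$, on this event

$$
|h_I|_\pi=\log I+2\log\log(I+1)-\log\kappa\le-\log b_{L'}(k)+O(\log m).
$$

So, with probability at least $1-1/m$, the feasible predictor $h_I$ satisfies

$$
J_\lambda(h_I,S)\le c_{L'}(k)+O(\log m). \tag{9}
$$

*The good predictor.* On $G$, the term $\log b_{L^*}(K_{h_0})$ in (6) is $O(\log m)$. By (7) and Chebyshev's inequality,

$$
\frac1m\log\binom m{K_{h_0}}\longrightarrow H(L^*)\quad\text{in probability}. \tag{10}
$$

*The comparison.* Suppose $L'<\ell_\lambda(L^*)$, so that $L'<\bar q$ and $Q(L')<H(L^*)$. Choose $k$ by Lemma 4.2(b). The right side of (9) is then at most $mQ(L')+O(\log m)$. By (10), $J_\lambda(h_I,S)<J_\lambda(h_0,S)$ with probability tending to one. On that event the rule returns some $h_i$ with $i\ge1$, whose error is $L'$. Errors are bounded, so the expected error tends to $L'$. ∎

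**The entropy form of the rule.** Both theorems also hold when (1) uses the objective $\tilde J_\lambda(h,S)=\lambda|h|_\pi+mH(L_S(h))$. With $k=K_h$,

$$
\tilde J_\lambda(h,S)-J_\lambda(h,S)=-\log b_{k/m}(k)\in[0,\log(m+1)],
$$

because $k$ is a mode of $b_{k/m}$. This difference is negligible in the comparison above. For the upper bound, Gibbs' inequality gives $mH(L_S(h^*))\le W$, so (8) can be replaced by

$$
J_\lambda(\hat h,S)\le\tilde J_\lambda(\hat h,S)\le\tilde J_\lambda(h^*,S)\le\lambda|h^*|_\pi+W.
$$

## 7 Contrast with Competitors Near Chance Level

We show that the term $\rho$ in Theorem 3.1(i) cannot be deleted, and that (4) cannot hold with an absolute constant $C$ for all $L^*<1/2$. There are two separate obstructions. Both appear in the instance of Section 6 at $\lambda=1$, where $\ell_1(L^*)\le1/2$.

**The competitor can be infeasible.** Take $L'=0.9$, fix an odd $m$, and let $L^*\uparrow1/2$. The probability that $h_0$ is infeasible tends to $1/2$, and in that case the output has error $0.9$. The output always has error at least $L^*$, so the expected error is at least $0.7$ in the limit. But (4) would bound it by $1/2+C\big(\log(2)/m+\sqrt{\log^3(m)/m}\big)$, which is smaller for large $m$.

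The same instance with $L^*=1$ has $H(L^*)=0$ and output error $0.9$, for every $\lambda$. So the hypothesis $L^*<1/2$ cannot be dropped from either part of the theorem.

**A predictor slightly worse than chance can be cheap.** Fix $0<\gamma\le1/2$, and take $L^*=(1-\gamma)/2$ and $L'=(1+\gamma)/2$. For large even $m$, lower $\pi(h_0)$ to $e^{-3\gamma^2m}$. This affects neither (9) nor (10). We have

$$
\frac{c_{L'}(m/2)}m=\log2-\frac12\log(1-\gamma^2)\le\log2+\gamma^2,
$$

whereas (10) and (2) give, in probability,

$$
\frac{J_1(h_0,S)}m\longrightarrow3\gamma^2+H(L^*)\ge\log2+2\gamma^2.
$$

By (9) with $k=m/2$, a bad predictor wins with probability tending to one, and the expected error tends to $1/2+\gamma/2$. But (4) would bound this limit by $1/2+3C\gamma^2$, which is smaller when $\gamma<1/(6C)$.

## 8 Summary and Discussion

The function $\ell_\lambda$, the hard instance, and the plan of combining a prior-weighted union bound with the optimality of the selected predictor are all taken from Zhu and Srebro. They in turn credit Manoj and Srebro (2023) for the inspiration behind their upper bound. The simplification comes from using exact point probabilities in place of tail probabilities, and from the closed form of $U_\lambda$.

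| Step | Zhu and Srebro (2025) | This paper |
|---|---|---|
| Controlling all predictors | KL tail bound, via Sanov's theorem | $K_h$ takes at most $m+1$ values |
| Identifying $\ell_\lambda$ | Stirling's approximation and a minimization | Identity (5), or comparison with $k=0$ |
| Controlling $h^*$ | McDiarmid's inequality for the entropy | Moments of the i.i.d. sum $W$ |
| Inverting uniformly in $\lambda$ | Envelope theorem, compactness and numerical cases | $Q'(x)\ge1-2x$ |
| Finding a bad predictor | Concentration of minima of binomials, and Borel–Cantelli | Markov's inequality for a waiting time |

We have treated the main theorem, which concerns fixed $0<\lambda<\infty$. The companion results of Zhu and Srebro for $\lambda_m\to0$ and $\lambda_m\to\infty$ are separate statements and are not reproved here.
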